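\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Optimal polynomial large deviation rates]{Optimal polynomial large
deviation rates for martingales in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $1<r\le2$, $r'=r/(r-1)$ and $r<p_1\le p_2$. Consider martingales whose
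differences are bounded in weak $L^{p_1}$ and have conditional $L^r$ norms
bounded in weak $L^{p_2}$. Fan and Giraudo proved that, in an $r$-smooth
Banach space, their large deviation probabilities are
$O(n^{-\min\{p_1-1,\,p_2/r'\}})$. We find the best exponent in each $r$-smooth
space, with stationary ergodic examples. In the range $p_2/r'\le p_1-1$ we also
characterize the spaces in which the rate of Fan and Giraudo holds. For $r<2$
three classes of spaces arise, and two constructions show that they are
distinct. The first is a space without type $r$ in which the rate fails only
when $p_2/r'=p_1-1$. In the second, the rate holds when $p_1=p_2$, while for
all other pairs in this range the worst case is larger by a factor of exact
order $(\log n)^{p_2/r'}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $B\ne\{0\}$ be a separable real Banach space, and let $(X_i)_{i\ge1}$ be
$B$-valued martingale differences for a filtration $(\F_i)_{i\ge0}$. Write
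$S_n=X_1+\dots+X_n$ and $S_n^*=\max_{k\le n}\norm{S_k}$. This paper asks how
slowly the probabilities
\[
\PP(S_n^*>nx),\qquad x>0,
\]
can decay under the following assumption: for all $i\ge1$ and $t>0$,
\begin{equation}\label{hyp}
\PP(\norm{X_i}>t)\le C_1t^{-p_1},\qquad
\PP\big(\E[\norm{X_i}^r\mid\F_{i-1}]>t^r\big)\le C_2t^{-p_2}.
\end{equation}
Throughout, $1<r\le2$ and $r<p_1\le p_2<\infty$, and a prime on an exponent
denotes its conjugate. The closest earlier results are the following.

\begin{itemize}
\item For real martingale differences bounded in $L^p$, $p\ge2$, Lesigne and
Voln\'y \cite{LV} obtained the rate $n^{-p/2}$. They showed that the exponent
is optimal for stationary ergodic sequences, and that $p-1$ is the optimal
exponent for i.i.d.\ sequences.
\item Fan and Giraudo \cite[Theorem 2.4]{FG} proved that, in an $r$-smooth
space, \eqref{hyp} implies
\begin{equation}\label{FG}
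\PP(S_n^*>nx)=O\big(n^{-\min\{p_1-1,\ p_2/r'\}}\big)\quad\text{for every }x>0.
\end{equation}
The case $r=2$, $p_2=2(p_1-1)$ goes back to Giraudo \cite[Theorem 2.3]{G}.
Optimality is noted in \cite{FG} only for the two situations covered by
\cite{LV}. For $2$-smooth spaces and bounded conditional moments, see also
\cite{MF}.
\item Certain inequalities valid at all deviation levels characterize
$r$-smoothness; see Pisier \cite{P} and Luo \cite{L}. A growth bound $n^{1/r}$
for martingales with bounded differences gives $\sigma$-smoothness for all
$\sigma<r$ \cite{P}, and gives the exponent $r$ up to a logarithmic factor
\cite{RS}.
\end{itemize}

One may try to improve \eqref{FG} by raising the exponent or by assuming less
about $B$. We study both possibilities. The exponential inequality of
\cite{FG} is not considered here. Three definitions are needed.

\begin{Definition}
Let $1<\sigma\le2$. The space $B$ is $\sigma$-smooth if it has an equivalent
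norm whose modulus of smoothness is $O(t^\sigma)$. The supremum of these
$\sigma$ is denoted by $s(B)$.
\end{Definition}

By Pisier's theorem \cite[Theorem 3.1]{P}, $B$ is $\sigma$-smooth if and only
if there is a constant $D$ such that all $B$-valued martingales satisfy
\begin{equation}\label{type}
\E\norm{S_n}^\sigma\le D\sum_{i=1}^n\E\norm{X_i}^\sigma .
\end{equation}

\begin{Definition}
The class $\M=\M(B;r,p_1,p_2)$ consists of the martingale difference sequences
that satisfy \eqref{hyp} for some finite $C_1,C_2$. We say that \eqref{FG}
holds in $B$ if every member of $\M$ satisfies it.
\end{Definition}

\begin{Definition}
Let $0\le\delta\le1/r$. The space $B$ has property $(T_\delta)$ if there is a
constant $K$ such that $\E S_n^*\le K$ for every $n$ and every martingale with
\[
\sum_{i=1}^n\norm{X_i}^r\le1\quad\text{and}\quad
\max_{i\le n}\norm{X_i}\le n^{-\delta}\qquad\text{almost surely}.
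\]
\end{Definition}

The property becomes weaker as $\delta$ increases. Its weakest form
$(T_{1/r})$ says that $\E S_n^*\le Kn^{1/r}$ whenever $\norm{X_i}\le1$.

\section{Main results}

The two exponents in \eqref{FG} differ by
\[
\Delta=p_1-1-p_2/r'.
\]
Our first theorem identifies the best exponent in every space to which
\cite{FG} applies.

\begin{theorem}\label{th1}
Let $B$ be $r$-smooth and $s=\min\{s(B),p_1\}$. Put $\rho=p_1-1$ if
$\Delta\le0$, and
\[
\rho=\frac{p_2(s-1)(p_1-r)}{r(p_1-s)+p_2(s-r)}\qquad\text{if }\Delta>0 .
\]
\begin{enumerate}
\item Every member of $\M$ satisfies $\PP(S_n^*>nx)=O(n^{-\rho+\eps})$ for all
$x,\eps>0$. One can take $\eps=0$ in each of the following cases:
$\Delta\le0$; $s(B)>p_1$; $s(B)<p_1$ and $B$ is $s(B)$-smooth.
\item Some strictly stationary ergodic member of $\M$ satisfies
\[
\liminf_{n\to\infty}n^\rho\,\PP(S_n^*>n)>0 .
\]
\end{enumerate}
\end{theorem}

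\begin{remark}
When $\Delta>0$, the exponent $\rho$ is the average of $p_2/r'$ and $p_1-1$
with weights $r(p_1-s)$ and $p_2(s-r)$. Hence the order in \eqref{FG} is
attained if $s(B)=r$ or $\Delta\le0$, and in all other cases it can be improved
by a power of $n$. For instance, if $B=\mathbb R$, $r=3/2$, $p_1=4$ and
$p_2=6$, then \eqref{FG} gives $n^{-2}$, whereas the exact order is $n^{-5/2}$.
\end{remark}

We now drop the smoothness assumption and ask in which spaces \eqref{FG} holds.

\begin{theorem}\label{th2}
Assume $\Delta\ge0$ and put $\delta=\Delta/(p_1-r)\in[0,1/r]$. Then \eqref{FG}
holds in $B$ if and only if $B$ has $(T_\delta)$. If it fails, it fails for a
strictly stationary ergodic sequence and $x=1$. Moreover:
\begin{enumerate}
\item $(T_0)$ is equivalent to $r$-smoothness;
\item the properties $(T_\delta)$ with $0<\delta<1/r$ are all equivalent;
\item if $r=2$, the properties $(T_\delta)$ with $0\le\delta\le1/2$ are all
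equivalent.
\end{enumerate}
\end{theorem}

For $r<2$ this leaves three nested classes of spaces. They correspond, from the
smallest to the largest, to
\[
p_2=(p_1-1)r',\qquad p_1<p_2<(p_1-1)r',\qquad p_2=p_1 .
\]
The next two theorems show that both inclusions are strict.

\begin{theorem}\label{th3}
Let $1<r<2$, and let $\omega(n)\ge1$ tend to infinity. There is a space $B_1$
with an unconditional basis, not of Rademacher type $r$ and hence not
$r$-smooth, with the following property. For all $r<p_1\le p_2$, every member
of $\M(B_1;r,p_1,p_2)$ satisfies
\begin{equation}\label{omega}
\PP(S_n^*>nx)=O\big(\omega(n)^{p_1}n^{1-p_1}+n^{-p_2/r'}\big),\qquad x>0 .
\end{equation}
For $\omega(n)=\log(en)$, the rate \eqref{FG} holds in $B_1$ if and only if
$\Delta\ne0$.
\end{theorem}

\begin{theorem}\label{th4}
Let $1<r<2$ and $r<p_1<p_2\le(p_1-1)r'$.
\begin{enumerate}
\item If $B$ has $(T_{1/r})$, every member of $\M$ satisfies
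\[
\PP(S_n^*>nx)=O\big((\log n/n)^{p_2/r'}\big),\qquad x>0 .
\]
\item There is a space $B_2$ with $(T_{1/r})$, depending only on $r$, such that
some strictly stationary ergodic member of $\M(B_2;r,p_1,p_2)$ satisfies
\[
\liminf_{n\to\infty}\,(n/\log n)^{p_2/r'}\,\PP(S_n^*>n)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{th4} also shows that, in $B_2$, the best constant
$D^{1/r}$ in \eqref{type} for $\sigma=r$ and length $n$ has order
$(\log n)^{1/r'}$. This is the largest order compatible with $(T_{1/r})$. A
logarithmic loss of the kind found in \cite{RS} is therefore unavoidable for
Banach space norms when $r<2$.
\end{remark}

\begin{remark}
The space $B_1$ is a variant of the space by which Tzafriri \cite{T} separated
Rademacher type from its equal-norm version. We control its martingales with
increasing coordinate weights, as in the analysis of adaptive gradient methods
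\cite{DHS}. The norm of $B_2$ uses branch functionals on a tree and
$K$-functionals, in the tradition of the James tree space and of \cite{PX}. Its
particular feature is that each $K$-functional sees only some of the levels of
the tree.
\end{remark}

\begin{corollary}\label{cor}
Fix $r,p_1,p_2$. The validity of \eqref{FG} in $B$ forces $B$ to be $r$-smooth
if and only if $\Delta=0$, or $r=2$ and $\Delta>0$.
\end{corollary}

\section{Proof of Theorems}

The letters $c,C$ denote positive constants. They may depend on the space, the
exponents, $C_1$, $C_2$ and $x$, but not on lengths or other running
parameters.

\subsection{Proof of Theorem~\ref{th1}}

The lemmas of this subsection also serve in the later proofs.

Call a sequence $z=(z_i)_{i\le n}$, adapted to a filtration $(\G_i)$,
\emph{two-point} if, given $\G_{i-1}$, the vector $z_i$ is uniform on
$\{w_i,-w_i\}$ for some $\G_{i-1}$-measurable $w_i$. Put $Z_k=z_1+\dots+z_k$
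and $Z^*=\max_k\norm{Z_k}$. The norms $\norm{z_i}$ are predictable. So the
sequence remains two-point if the terms with norm outside a given set are
replaced by $0$. By optional skipping, the same is true if they are deleted and
zeros are added at the end.

Given martingale differences $(X_i)_{i\le n}$, take a decoupled tangent
sequence $(\tilde X_i)$ as in \cite[Chapter 6]{dG}. Conditionally on $\F_n$,
its terms are independent with laws $\mathcal L(X_i\mid\F_{i-1})$. Let
$\HH_i=\F_i\vee\sigma(\tilde X_1,\dots,\tilde X_i)$. Given $\HH_{i-1}$, the
vectors $X_i$ and $\tilde X_i$ are independent and both have this law. Hence
the \emph{symmetrization} $z_i=X_i-\tilde X_i$ is two-point, with $\G_{i-1}$
generated by $\HH_{i-1}$ and the unordered pair $\{z_i,-z_i\}$. Since
$S_k=\E[Z_k\mid\F_n]$,
\begin{equation}\label{sym}
S_n^*\le\E[Z^*\mid\F_n].
\end{equation}

A \emph{gauge} is a norm $N\ge\norm{\cdot}_\infty$ on $\mathbb R^n$ that is
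nondecreasing in the modulus of each coordinate. Write
$N(z)=N(\norm{z_1},\dots,\norm{z_n})$. Let $A(N)$ be the least $A\ge1$ such
that $\E Z^*\le A$ for all two-point sequences with $N(z)\le1$ almost surely.
Clearly $A(N)\le n$. The first lemma is an instance of Burkholder's
good-$\lambda$ method \cite{B}.

\begin{lemma}\label{extra}
Let $N$ be a gauge and $A=A(N)$.
\begin{enumerate}
\item[(a)] If $A\ge12$, some two-point sequence with $N(z)\le1$ has
$\PP(Z^*>A/12)>1/6$.
\item[(b)] If $z$ is the symmetrization of $(X_i)_{i\le n}$ and $q\ge1$, then
$\norm{S_n^*}_{L^q}\le C_qA\norm{N(z)}_{L^q}$.
\item[(c)] If this symmetrization satisfies
$\PP(N(z)>t)\le G(t):=b_1t^{-p_1}+b_2t^{-p_2}$ for all $t>0$, then
$\PP(S_n^*>t)\le CG(t/A)$, where $C$ depends only on $p_1,p_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $K\ge1$ and that $\PP(Z^*>K)\le\eps$ whenever $N(z)\le1$. We claim
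that every two-point sequence satisfies
\begin{equation}\label{gl}
\PP(Z^*>3t)\le\eps\,\PP(Z^*>t)+\PP(KN(z)>t),\qquad t>0 .
\end{equation}
Let $\tau$ be the first $k$ with $\norm{Z_k}>t$, and put
\[
\hat z_i=z_i\one\{i>\tau,\ N(\norm{z_1},\dots,\norm{z_i},0,\dots,0)\le t/K\}.
\]
Conditionally on $\{\tau=k\}$, this is a two-point sequence with
$N(\hat z)\le t/K$. Therefore $\PP(\hat Z^*>t)\le\eps\,\PP(Z^*>t)$. On the
event $\{Z^*>3t,\ KN(z)\le t\}$ we have $\norm{Z_\tau}\le2t$, and so
$\hat Z^*>t$. This proves \eqref{gl}.

If (a) were false, \eqref{gl} would hold with $K=A/12$ and $\eps=1/6$.
Integration in $t$ would give $\E Z^*\le A/2$ whenever $N(z)\le1$, contrary to
the definition of $A$.

By Markov's inequality we may always take $\eps=3^{-q}/2$ and $K=A/\eps$.
Iterating \eqref{gl} gives
\[
\PP(Z^*>t)\le\sum_{l\ge1}\eps^{l-1}\,\PP(KN(z)>3^{-l}t).
\]
Together with \eqref{sym}, this proves (b). Under the assumption of (c), the
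choice $q=p_2$ gives $\PP(Z^*>t)\le CG(t/A)$. Finally, \eqref{sym} and Jensen's
inequality yield $\PP(S_n^*>2t)\le t^{-1}\E(Z^*-t)_+\le CG(t/A)$.
\end{proof}

\begin{lemma}\label{var}
Let $z$ be the symmetrization of the first $n$ terms of a member of $\M$, and
let $V_p=(\sum_i\norm{z_i}^p)^{1/p}$. For $r\le p<p_1$, $0<\theta\le1$ and
$t>0$,
\[
\PP(V_p>t)\le C\big(n\,\theta^{p-p_1}t^{-p_1}
+n^{p_2/r}\theta^{(p/r-1)p_2}t^{-p_2}\big).
\]
\end{lemma}

\begin{proof}
Note that $\PP(\norm{z_i}>t)\le Ct^{-p_1}$. Put $\xi_i=\norm{z_i}^r$ and
\[
U_k=\sum_{i\le k}\E[\xi_i\mid\HH_{i-1}]
\le2^r\sum_{i\le k}\E[\norm{X_i}^r\mid\F_{i-1}].
\]
Weak $L^{p_2/r}$ is normable because $p_2>r$. Hence
$\PP(U_n>t)\le C(n/t)^{p_2/r}$.

Let $\tau$ be the first time at which $\xi_1+\dots+\xi_k$ exceeds $t$. The sum
$\sum_i\xi_i\one\{i>\tau,\ U_i\le\eps t\}$ has mean at most
$\eps t\,\PP(V_r^r>t)$. It exceeds $t$ when $V_r^r>3t$, $\max_i\xi_i\le t$ and
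$U_n\le\eps t$. Thus
\[
\PP(V_r^r>3t)\le\eps\,\PP(V_r^r>t)+\PP(\max_i\xi_i>t)+\PP(U_n>\eps t).
\]
Iteration with $\eps=3^{-p_2}$ gives
\begin{equation}\label{Vr}
\PP(V_r>t)\le C\big(nt^{-p_1}+n^{p_2/r}t^{-p_2}\big).
\end{equation}
For general $p$, write
\[
V_p^p\le(\theta t)^{p-r}V_r^r+\sum_i\norm{z_i}^p\one\{\norm{z_i}>\theta t\}.
\]
The last sum has mean at most $Cn(\theta t)^{p-p_1}$. Apply Markov's inequality
to it at level $t^p/2$, and apply \eqref{Vr} at level
$2^{-1/r}\theta^{1-p/r}t$.
\end{proof}

\subsubsection*{The upper bound}
If $B$ is $\sigma$-smooth, then $\sup_nA(\ell_n^\sigma)<\infty$ by \eqref{type}
and Doob's inequality. When $r\le\sigma<p_1$, the two lemmas give
\[
\PP(S_n^*>nx)\le C\big(n^{1-p_1}\theta^{\sigma-p_1}
+n^{-p_2/r'}\theta^{(\sigma/r-1)p_2}\big).
\]
Taking $\sigma=r$ and $\theta=1$ recovers \eqref{FG} and settles the case
$\Delta\le0$. If $\Delta>0$, take $\theta=n^{-a(\sigma)}$ with
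\[
a(\sigma)=\frac{r\Delta}{r(p_1-\sigma)+p_2(\sigma-r)} .
\]
Both terms then equal $n^{-\rho(\sigma)}$, where
\begin{equation}\label{bal}
\rho(\sigma)=p_1-1-a(\sigma)(p_1-\sigma)
=\frac{p_2}{r'}+a(\sigma)\frac{p_2(\sigma-r)}{r}.
\end{equation}
This function is continuous on $[r,p_1]$, and $\rho(s)=\rho$. We take
$\sigma=s$ if this is allowed, and let $\sigma\uparrow s$ otherwise.

It remains to remove $\eps$ when $s(B)>p_1$. Choose $\sigma>p_1$ such that $B$
is $\sigma$-smooth. Truncation at $t$ gives
\[
\PP(V_\sigma>t)\le\sum_i\PP(\norm{z_i}>t)
+t^{-\sigma}\sum_i\E\big[\norm{z_i}^\sigma\one\{\norm{z_i}\le t\}\big]
\le Cnt^{-p_1},
\]
and Lemma~\ref{extra}(c) applies.

\subsubsection*{The lower bound}
We first find large martingales of every length in $B$. The dyadic
decomposition and the submultiplicativity argument in the next two lemmas
follow ideas of Pisier \cite{P}.

\begin{lemma}\label{thin}
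Let $1<\sigma\le2$ and $K\ge1$. Assume that $\E Z^*\le Kn^{1/\sigma}$ for all
$n$ and all two-point sequences of length $n$ with $\norm{z_i}\le1$.
\begin{enumerate}
\item[(a)] If a two-point sequence is bounded by $b$ and its expected number of
nonzero terms is at most $\mu$, then $\E Z^*\le4Kb\mu^{1/\sigma}$.
\item[(b)] $B$ is $\sigma_1$-smooth for every $1<\sigma_1<\sigma$.
\item[(c)] $A(\ell_n^\sigma)\le C(\log(en))^{1/\sigma'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\mu\le1$, (a) follows from the triangle inequality. For $\mu>1$, divide
the nonzero terms into consecutive groups of $\lceil\mu\rceil$ terms. The
expected number of nonempty groups is at most $2$. Conditionally on being
nonempty, a group is a two-point sequence, and its expected maximum is at most
$Kb(2\mu)^{1/\sigma}$. This proves (a).

Now let $\sum_i\norm{z_i}^{\sigma_1}\le1$, where $1<\sigma_1\le\sigma$. Let
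$\mu_l$ be the expected number of terms with norm in $(2^{-l-1},2^{-l}]$. Then
$\sum_l2^{-l\sigma_1}\mu_l\le4$, and (a) gives
\[
\E Z^*\le1+4K\sum_{0\le l\le\log_2n}2^{-l}\mu_l^{1/\sigma}.
\]
If $\sigma_1<\sigma$, the sum is dominated by a convergent geometric series.
Lemma~\ref{extra}(b) with $q=\sigma_1$ then gives \eqref{type} with exponent
$\sigma_1$. If $\sigma_1=\sigma$, H\"older's inequality gives (c).
\end{proof}

From now on we fix $q=p_1+2$.

\begin{lemma}\label{seed}
If $B$ is $r$-smooth, then $A(\ell_m^q)\ge c\,m^{1/s(B)-1/q}$ for all $m$.
\end{lemma}

\begin{proof}
Let $\tau_m$ be the best constant in
$\norm{S_m}_{L^q}\le\tau_m(\sum_{i\le m}\E\norm{X_i}^q)^{1/q}$. It is
nondecreasing, $\tau_1=1$, and grouping terms gives
$\tau_{mk}\le\tau_m\tau_k$. By Lemma~\ref{extra}(b),
$\tau_m\le CA(\ell_m^q)$.

Suppose that $\tau_m=m^{1/\sigma-1/q}$ for some $m\ge2$ and $\sigma>s(B)$. Then
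$\tau_n\le Cn^{1/\sigma-1/q}$ for all $n$. By Doob's inequality,
$\E Z^*\le Cn^{1/\sigma}$ whenever $\norm{z_i}\le1$. The simple random walk
forces $\sigma\le2$, and Lemma~\ref{thin}(b) contradicts the definition of
$s(B)$. Hence $\tau_m\ge m^{1/s(B)-1/q}$ for all $m$.
\end{proof}

The next lemma produces all our stationary examples other than the i.i.d.\ one.
A positive sequence $(u_j)$ is called \emph{lacunary} if
$\inf_ju_{j+1}/u_j>1$.

\begin{lemma}\label{stat}
Let $(u_j)$ and $(v_j)$ be lacunary, let $n_j$ be positive integers, and let
\[
0<\pi_j\le C\min\{v_j^{-p_2},\ v_j^{-r}u_j^{r-p_1}\}.
\]
Suppose that for each $j$ there is a two-point sequence of length at most $n_j$
such that
\begin{equation}\label{block}
\sum_i\norm{z_i}^r\le n_jv_j^r,\qquad
\sum_i\norm{z_i}^q\le n_jv_j^ru_j^{q-r},\qquad
\PP(Z^*>cn_j)\ge c,
\end{equation}
the first two bounds holding almost surely. Then there are $c_1>0$ and a
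strictly stationary ergodic member of $\M$ with $\PP(S_n^*>n)\ge c_1\pi_j$
whenever $8n_j\le n\le16n_j$.
\end{lemma}

The second bound in \eqref{block} follows from the first if
$\norm{z_i}\le u_j$ for all $i$.

\begin{proof}
We slow down the $j$th sequence to obtain a \emph{block of type $j$}, of length
$4n_j$. Suppose that $z_1,\dots,z_{i-1}$ have been emitted, so that $\G_{i-1}$
is known. At the next time, use a fresh uniform variable to emit $z_i$ with
probability $\min\{1,v_j^r/\norm{w_i}^r\}$, and emit $0$ otherwise. Once the
sequence is exhausted, emit zeros.

Given the past, each output is symmetric and has conditional $r$th moment at
most $v_j^r$. Given the whole sequence, the mean time needed to emit it is at
most $\sum_i(1+\norm{z_i}^r/v_j^r)\le2n_j$. It is therefore completed within
the block with conditional probability at least $1/2$.

Concatenate i.i.d.\ blocks, choosing type $j$ with probability proportional to
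$\pi_j/n_j$. The mean block length is finite because
$\Sigma=\sum_j\pi_j<\infty$. Let $(X_k)_{k\in\mathbb Z}$ be the stationary
version of this process. It is defined on a Kakutani tower over a Bernoulli
shift, so it is ergodic. A given time lies in a block of type $j$ with
probability $\pi_j/\Sigma$, at a uniformly distributed position. Let $\F_k$
contain all types and block boundaries, together with the information revealed
in the blocks up to time $k$. Then $(X_k)$ is a martingale difference sequence,
and lacunarity gives
\[
\PP\big(\E[\norm{X_k}^r\mid\F_{k-1}]>t^r\big)
\le C\sum_{j:\,v_j>t}v_j^{-p_2}\le Ct^{-p_2}.
\]
By \eqref{block}, a block of type $j$ has at most
$n_jv_j^r\min\{t^{-r},u_j^{q-r}t^{-q}\}$ terms of norm greater than $t$. Hence
\[
\PP(\norm{X_k}>t)\le Ct^{-p_1}\sum_j
\min\big\{(t/u_j)^{p_1-r},(u_j/t)^{q-p_1}\big\}\le Ct^{-p_1}.
\]
So $(X_k)_{k\ge1}$ belongs to $\M$.

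If time $4n_j$ lies in a block of type $j$, that block is contained in
$[1,8n_j]$. Consequently $\PP(S_{8n_j}^*>cn_j/2)\ge c\pi_j/(2\Sigma)$.
Multiplying the sequence by $32/c$ finishes the proof.
\end{proof}

We can now prove part (2) of the theorem. If $\rho=p_1-1$, take i.i.d.\
symmetric variables on a line, with $\PP(\norm{X_i}>t)=t^{-p_1}$ for $t\ge1$.
They form a member of $\M$, and
\[
\PP(S_n^*>n)\ge\PP\big(\max_{i\le n}\norm{X_i}>2n\big)\ge cn^{1-p_1}.
\]

Otherwise $\Delta>0$ and $s=s(B)<p_1$. Put $a=a(s)$. This number decreases with
$p_2$ and equals $1/s$ when $p_2=p_1$, so $0<as\le1$. For large $j$, set
\[
n_j=2^j,\quad m=\lfloor n_j^{as}\rfloor,\quad u_j=n_j^{1-a},\quad
v_j^r=u_j^rn_j^{as-1},\quad\pi_j=n_j^{-\rho}.
\]
By \eqref{bal}, $v_j^{p_2}=v_j^ru_j^{p_1-r}=n_j^\rho$. Lemmas~\ref{seed} and
\ref{extra}(a) provide, after multiplication by $u_jm^{1/q}$, a two-point
sequence of length $m$ with
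\[
\sum_i\norm{z_i}^q\le mu_j^q,\qquad\PP(Z^*>cu_jm^{1/s})>1/6 .
\]
H\"older's inequality gives $\sum_i\norm{z_i}^r\le mu_j^r$, and
$u_jm^{1/s}\ge n_j/2$. Thus \eqref{block} holds. The intervals $[8n_j,16n_j]$
cover all large integers, so Lemma~\ref{stat} gives the result. \qed

\subsection{Proof of Theorem~\ref{th2}}

Let $N_{n,\delta}=\max\{\norm{\cdot}_r,n^\delta\norm{\cdot}_\infty\}$. If a
martingale satisfies the constraints in the definition of $(T_\delta)$, its
symmetrization has $\E V_r\le2$ and $\max_i\norm{z_i}\le2n^{-\delta}$. By
Lemma~\ref{extra}(b), $(T_\delta)$ is therefore equivalent to
$\sup_nA(N_{n,\delta})<\infty$.

\subsubsection*{Sufficiency}
Assume $(T_\delta)$. Fix $p\in(r,p_1)$ and consider the gauge
\[
N=\max\big\{\norm{\cdot}_r,\ n^{\delta(1-r/p)}\norm{\cdot}_p\big\}.
\]
Let $N(z)\le1$. The terms of norm at most $n^{-\delta}$ contribute at most $K$
to $\E Z^*$. For $l\ge0$, at most $2^{-lp}n^{\delta r}$ terms have norm in
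$(2^ln^{-\delta},2^{l+1}n^{-\delta}]$. Since $(T_{1/r})$ holds,
Lemma~\ref{thin}(a) bounds their contribution by $C2^{l(1-p/r)}$. Hence
$A(N)\le C$.

Now let $z$ be the symmetrization of a member of $\M$. By \eqref{Vr} and
Lemma~\ref{var} with $\theta=n^{-\delta r/p}$,
\[
\PP(N(z)>t)\le C\big(n^{1+\delta(p_1-r)}t^{-p_1}+n^{p_2/r}t^{-p_2}\big).
\]
Since $\delta(p_1-r)=\Delta$, both terms have order $n^{-p_2/r'}$ at $t=nx$.
Lemma~\ref{extra}(c) gives \eqref{FG}.

\subsubsection*{Necessity}
Assume that $(T_\delta)$ fails. Choose integers $n_j$ with
$A(N_{n_j,\delta})\ge12j$, growing so fast that
\[
u_j=n_j^{1-\delta}/j\qquad\text{and}\qquad v_j=n_j^{1/r'}/j
\]
are lacunary. Multiply the sequence given by Lemma~\ref{extra}(a) by $n_j/j$.
The result is bounded by $u_j$ and satisfies \eqref{block}. Put
$\pi_j=j^{p_1}n_j^{-p_2/r'}$. Then
$\pi_j=v_j^{-r}u_j^{r-p_1}\le v_j^{-p_2}$. Lemma~\ref{stat} gives a stationary
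ergodic member of $\M$ with $\limsup_nn^{p_2/r'}\PP(S_n^*>n)=\infty$.

\subsubsection*{Relations between the properties}
Assertion (1) follows from \eqref{type}, Doob's inequality and the $L^r$ case
of Lemma~\ref{extra}(b).

For (2), assume $(T_\delta)$ with $0<\delta<1/r$, and put
$\kappa=1/(r\delta)>1$. Let $0<\delta_1<1/r$ and $N_{n,\delta_1}(z)\le1$. For
$0<b\le1$, at most $m=\lfloor b^{-1/\delta}\rfloor$ terms have norm in
$(b^\kappa,b]$. Since $b\le m^{-\delta}$, deleting the other terms and applying
$(T_\delta)$ bounds their contribution by $K$. The interval
$(1/n,n^{-\delta_1}]$ is covered by a number of such intervals that depends
only on $\kappa$ and $\delta_1$. The terms of norm at most $1/n$ contribute at
most $1$. Thus $(T_{\delta_1})$ holds.

Assertion (3) is the martingale analogue of the equal-norm theorem for type $2$
recorded in \cite{J}, and follows from a standard embedding. Assume
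$(T_{1/2})$, and let $z$ be two-point of length $m$ with
$\sum_i\norm{z_i}^2\le1$. Realize each nonzero $z_i$ as a simple random walk
with steps $\pm w_i/M_i$, stopped on reaching $\pm w_i$, where
$M_i=\lceil\sqrt m\,\norm{w_i}\rceil$. The steps have norm at most $m^{-1/2}$,
and the mean total duration is $\E\sum_iM_i^2\le4m$. Applying $(T_{1/2})$ to
the first $48m$ steps gives
\[
\PP(Z^*>t)\le\frac1{12}+\frac{\sqrt{48}\,K}{t}.
\]
By Lemma~\ref{extra}(a), $A(\ell_m^2)$ is bounded in $m$. This is $(T_0)$. \qed

\subsection{Proof of Theorem~\ref{th3} and Corollary~\ref{cor}}

Put $\lambda=r/(2-r)$, so that $\lambda'=r'/2$. Call nonnegative numbers
$c_1,\dots,c_k$ \emph{admissible} if
\[
\sum_lc_l^\lambda\le1\qquad\text{and}\qquad\max_lc_l\le\omega(k)^{r-2}.
\]
Let $\K_0$ be the set of finitely supported sequences $g\ge0$ with
$\norm g_1\le1$. Let $\K_{d+1}$ be the convex hull of $\K_d$ and of all
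coordinatewise maxima $\frac12\max_lc_lg_l$, where $(c_l)$ is admissible and
$g_l\in\K_d$. The union $\K$ of these sets is convex and stable under this
operation. For finitely supported $f$, define
\[
\norm f^2=\inf_{g\in\K}\sum_\nu\frac{f(\nu)^2}{g(\nu)},\qquad
\text{with }\frac00=0 .
\]
The sum is jointly convex in $(f,g)$, and $g\le1$ on $\K$. So this is a norm,
for which the unit vectors are normalized and $1$-unconditional. Let $B_1$ be
the completion.

\subsubsection*{The martingale estimate}
We claim that
\begin{equation}\label{ada}
A(N)\le4\qquad\text{for }
N=\max\{\norm{\cdot}_r,\ \omega(n)\norm{\cdot}_\infty\}.
\end{equation}
Let $N(z)\le1$. By approximating the $w_i$ without increasing their norms, we
may assume that they take finitely many values, all finitely supported. Choose
predictable $g_i\in\K$ with $\sum_\nu w_i(\nu)^2/g_i(\nu)\le2\norm{w_i}^2$. The
numbers $c_i=\norm{w_i}^{2-r}$, $i\le n$, are admissible. Put
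\[
H_i=\max_{l\le i}c_lg_l,\qquad
Y_i=\sum_\nu\frac{Z_i(\nu)^2}{H_i(\nu)},\qquad Y_0=0.
\]
The weights $H_i$ are predictable and nondecreasing. Hence
\[
\E[Y_i\mid\G_{i-1}]=\sum_\nu\frac{Z_{i-1}(\nu)^2+w_i(\nu)^2}{H_i(\nu)}
\le Y_{i-1}+2\norm{w_i}^r .
\]
Since $H_n/2\in\K$, we obtain $\E\norm{Z_n}^2\le2\E Y_n\le4$. Doob's inequality
gives \eqref{ada}.

For the symmetrization of a member of $\M$, \eqref{Vr} and a union bound give
\[
\PP(N(z)>t)\le C\big(n\,\omega(n)^{p_1}t^{-p_1}+n^{p_2/r}t^{-p_2}\big).
\]
Lemma~\ref{extra}(c) now proves \eqref{omega}.

\subsubsection*{Failure of type $r$}
For finitely supported $y\ge0$, put $|y|_d=\sup_{g\in\K_d}\langle g,y\rangle$.
These functionals are subadditive, monotone and permutation invariant. They
satisfy $|y|_0=\norm y_\infty$ and
\begin{equation}\label{rec}
|y|_{d+1}=\max\Big\{|y|_d,\ \frac12\sup\sum_lc_l|y\one_{I_l}|_d\Big\},
\end{equation}
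where the supremum is over admissible $(c_l)$ and disjoint sets $I_l$.
H\"older's inequality gives
$\sum_lc_l\norm{y\one_{I_l}}_{\lambda'}\le\norm y_{\lambda'}$, and hence
$|y|_d\le\norm y_{\lambda'}$. More precisely,
\begin{equation}\label{depth}
|y|_e\le|y|_d+2^{-d}\norm y_{\lambda'}\qquad\text{for all }d,e\ge0 .
\end{equation}
This is clear for $d=0$. If it holds for $d$ and all $e$, then
\[
\frac12\sum_lc_l|y\one_{I_l}|_e\le|y|_{d+1}+2^{-d-1}\norm y_{\lambda'} .
\]
By \eqref{rec} and induction on $e$, it then holds for $d+1$.

Next we show that
\begin{equation}\label{small}
\inf\{|y|_d:\norm y_{\lambda'}=1\}=0\qquad\text{for every }d .
\end{equation}
For $d=0$, use flat vectors. Assume \eqref{small} for $d$, and fix $L\ge1$.
Starting from $k_1=1$, choose alternately disjointly supported unit vectors
$y_1,\dots,y_L\ge0$ of $\ell^{\lambda'}$ and integers $k_1<\dots<k_{L+1}$ such
that
\[
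|y_j|_d\le\frac1{Lk_j},\qquad
\omega(k)^{r-2}\norm{y_j}_1\le\frac1L\quad\text{for all }k\ge k_{j+1}.
\]
Consider an admissible family of length $k$. The sum
$\sum_lc_l|y_j\one_{I_l}|_d$ is always at most $1$. It is at most $1/L$ if
$k\le k_j$ or $k\ge k_{j+1}$, and this covers all indices $j$ except possibly
one. By \eqref{rec}, $|y_1+\dots+y_L|_{d+1}\le1$. The same vector has norm
$L^{1/\lambda'}$ in $\ell^{\lambda'}$, which proves \eqref{small} for $d+1$.

Given $\eps>0$, \eqref{depth} and \eqref{small} provide $y\ge0$ with
$\norm y_{\lambda'}=1$ and $\langle g,y\rangle\le\eps$ for all $g\in\K$. Put
$f=y^{\lambda'/r}$, so that $\norm f_r=1$. For $g\in\K$, the Cauchy--Schwarz
inequality gives
\[
1=\Big(\sum_\nu f(\nu)\sqrt{y(\nu)}\Big)^2
\le\eps\sum_\nu\frac{f(\nu)^2}{g(\nu)} .
\]
Thus $\norm f\ge\eps^{-1/2}$. By unconditionality, type $r$ would imply
$\norm f\le C\norm f_r$. So $B_1$ does not have type $r$.

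\subsubsection*{The remaining assertions}
We use the following observation. If $\Delta<0$, choose $\sigma\in(1,r)$ with
$p_2/\sigma'\ge p_1-1$. Jensen's inequality gives
$\M(B;r,p_1,p_2)\subset\M(B;\sigma,p_1,p_2)$. Hence \eqref{FG}, which now reads
$O(n^{1-p_1})$, holds in every $\sigma$-smooth space.

Let $\omega(n)=\log(en)$. If $\Delta>0$, then \eqref{FG} holds in $B_1$ by
\eqref{omega}. If $\Delta=0$, it fails by Theorem~\ref{th2}. Finally,
\eqref{ada} gives $(T_{1/r})$, so $B_1$ is $\sigma$-smooth for all $\sigma<r$
by Lemma~\ref{thin}(b). The observation therefore covers $\Delta<0$. This
proves Theorem~\ref{th3}.

In Corollary~\ref{cor}, the cases in which smoothness is forced come from
Theorem~\ref{th2}. In the other cases a counterexample is $B_1$ if $r<2$ and
$\Delta>0$, and $\ell^\sigma$ with $\sigma$ as above if $\Delta<0$. \qed

\subsection{Proof of Theorem~\ref{th4}}

Under $(T_{1/r})$, Lemma~\ref{thin}(c) gives
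$A(\ell_n^r)\le C(\log n)^{1/r'}$ for $n\ge2$. By \eqref{Vr} and
Lemma~\ref{extra}(c),
\[
\PP(S_n^*>nx)\le C\big(n^{1-p_1}(\log n)^{p_1/r'}+(\log n/n)^{p_2/r'}\big).
\]
The second term dominates, which proves part (1).

\subsubsection*{The space $B_2$}
Let $\mathcal T$ be the set of nonempty finite words in the letters $\pm1$. For
$\nu\in\mathcal T$, let $|\nu|$ be its length and $e_\nu$ the corresponding
unit vector. A \emph{branch} $\gamma$ is the set of nonempty prefixes of a
word. For finitely supported $f\colon\mathcal T\to\mathbb R$ and integers
$h\ge0$, put
\[
\norm f_{\rm br}=\max_\gamma|\langle f,\one_\gamma\rangle|,\qquad
\Phi_h(f)=\inf_{f=a+b}\big(\norm a_{\rm br}+2^{h/2}\norm b_2\big),
\]
where $a$ and $b$ are finitely supported.

Let $\eta_i$ be the largest power of $2$ dividing $i$. Let $D_hf$ be the
restriction of $f$ to the words with $\eta_{|\nu|}=2^h$, and put
$\Pi_h=D_0+\dots+D_h$. Both operators are taken to be zero for $h<0$. The space
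$B_2$ is the completion for the norm
\[
\norm f^2=\sum_{h\ge0}2^{-2h/r'}\Big(\Phi_h(\Pi_hf)^2+\norm{D_hf}_2^2\Big).
\]
We have $\Phi_h(e_\nu)\le1$, and $\Pi_he_\nu=0$ when $2^h<\eta_{|\nu|}$. Hence
\begin{equation}\label{unit}
\norm{e_\nu}\le C\eta_{|\nu|}^{-1/r'}.
\end{equation}

The key estimate is
\begin{equation}\label{sample}
\Phi_h(D_lf)\le2^{(h-l+1)/2}\norm{D_lf}_2,\qquad0\le l\le h .
\end{equation}
To prove it, restrict the infimum to a tree of finite depth containing the
support of $f$. By duality, $\Phi_h(D_lf)$ is at most the supremum of
$\langle D_lf,y\rangle$ over all $y=\sum_\gamma\mu_\gamma\one_\gamma$ with
$\sum_\gamma|\mu_\gamma|\le1$ and $\norm y_2^2\le2^h$. The words common to two
branches $\gamma,\tilde\gamma$ have lengths
$1,\dots,\#(\gamma\cap\tilde\gamma)$. Therefore
\[
\norm{D_ly}_2^2\le\sum_{\nu:\ 2^l\text{ divides }|\nu|}y(\nu)^2
=\sum_{\gamma,\tilde\gamma}\mu_\gamma\mu_{\tilde\gamma}
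\Big\lfloor\frac{\#(\gamma\cap\tilde\gamma)}{2^l}\Big\rfloor
\le2^{-l}\norm y_2^2+1\le2^{h-l+1}.
\]
The Cauchy--Schwarz inequality now gives \eqref{sample}.

\subsubsection*{The space has $(T_{1/r})$}
Let $z$ be two-point of length $m$ with $\norm{z_i}\le1$. We may assume that
$m=2^d$, and that the $w_i$ take finitely many values, all finitely supported.
Define nonnegative numbers $\alpha_h,\beta_h$ by
\[
\alpha_h^2=\frac{2^{-2h/r'}}m\sum_i\E\,\Phi_h(\Pi_hw_i)^2,\qquad
\beta_h^2=\frac{2^{-2h/r'}}m\sum_i\E\norm{D_hw_i}_2^2,
\]
and set both to zero for $h<0$. Then $\sum_h(\alpha_h^2+\beta_h^2)\le1$. For
each $h\ge0$, write
\[
\Pi_hZ_m=\Pi_{h-d}Z_m+\sum_{0\le k<d}D_{h-k}Z_m .
\]

The first term vanishes if $h<d$. Otherwise choose predictable decompositions
$\Pi_{h-d}w_i=a_i+b_i$ that are arbitrarily close to optimal for $\Phi_{h-d}$.
Using the triangle inequality for the $a_i$ and martingale orthogonality for
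the $b_i$, we get
\[
\norm{\Phi_h(\Pi_{h-d}Z_m)}_{L^2}
\le\Big(m\sum_i\E\norm{a_i}_{\rm br}^2\Big)^{1/2}
+\Big(m\sum_i2^{h-d}\,\E\norm{b_i}_2^2\Big)^{1/2}.
\]
Consequently
\[
2^{-h/r'}\norm{\Phi_h(\Pi_{h-d}Z_m)}_{L^2}\le2m^{1/r}\alpha_{h-d}.
\]

For the other terms, \eqref{sample} and orthogonality give
\[
2^{-h/r'}\norm{\Phi_h(D_{h-k}Z_m)}_{L^2}
\le\sqrt{2m}\;2^{k(1/r-1/2)}\beta_{h-k}.
\]
Also $2^{-2h/r'}\E\norm{D_hZ_m}_2^2=m\beta_h^2$. Taking $\ell^2$ norms in $h$,
we obtain
\[
\big(\E\norm{Z_m}^2\big)^{1/2}
\le2m^{1/r}+\sqrt{2m}\sum_{0\le k<d}2^{k(1/r-1/2)}+\sqrt m\le Cm^{1/r}.
\]
The last step uses $r<2$. By Doob's inequality, $B_2$ has $(T_{1/r})$.

\subsubsection*{A martingale that gains a logarithm}
Since $p_1<p_2$, we can fix $\kappa\in(0,1)$ with
\begin{equation}\label{kappa}
\frac{p_1}{r'}+\kappa\,\frac{p_1-r}{r}<\frac{p_2}{r'} .
\end{equation}
For large $j$, put $n_j=2^j$ and $k=\lfloor\kappa j\rfloor$. Let $(\eps_i)$ be
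independent uniform signs. For $i\le n_j$, set $c_i=\eta_i\one\{\eta_i<2^k\}$
and
\[
z_i=c_i\big(e_{(\eps_1,\dots,\eps_{i-1},\eps_i)}
-e_{(\eps_1,\dots,\eps_{i-1},-\eps_i)}\big).
\]
This is a two-point sequence. Each of the values $\eta_i=1,2,\dots,2^{k-1}$
contributes $n_j/2$ to $\sum_ic_i$, so $\sum_ic_i=kn_j/2$. By \eqref{unit},
$\norm{z_i}\le Cc_i^{1/r}$. Thus
\[
\sum_i\norm{z_i}^r\le Cjn_j,\qquad\max_i\norm{z_i}\le Cn_j^{\kappa/r}.
\]

Let $\gamma$ be the branch of the word $(\eps_1,\dots,\eps_{n_j})$. It has
$2^j$ elements, so $\Phi_j(f)\ge\langle f,\one_\gamma\rangle$ for every $f$.
Since $\Pi_jZ_{n_j}=Z_{n_j}$, for every choice of signs
\[
\norm{Z_{n_j}}\ge n_j^{-1/r'}\langle Z_{n_j},\one_\gamma\rangle
=n_j^{-1/r'}\sum_ic_i\ge c\,j\,n_j^{1/r}.
\]

Multiply the sequence by $n_j^{1/r'}/j$. It then satisfies \eqref{block} with
\[
v_j=C(n_j/j)^{1/r'},\qquad u_j=Cn_j^{1/r'+\kappa/r}.
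\]
Both sequences are lacunary, and \eqref{kappa} gives
$v_j^ru_j^{p_1-r}\le Cv_j^{p_2}$. Lemma~\ref{stat} therefore applies with
$\pi_j=(j/n_j)^{p_2/r'}$. The intervals $[8n_j,16n_j]$ cover all large
integers, and part (2) follows. \qed

\end{document}
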